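# Exact learning curves of Contrastive Learning in linear resistive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive Learning is known to converge in a network of linear adjustable resistors when the network can realise the training data. We ask which learning curves the algorithm can produce and, for step sizes in the usual range, list them all. To every network and every data set, realisable or not, we associate an integer $d$ between zero and the number of output nodes. If $d=0$, the outputs converge exponentially. Otherwise, their distance to the limit after $t$ iterations is bounded above and below by constant multiples of $t^{-1/(2^{d+1}-1)}$. The only possible exponents are therefore $1/3,1/7,1/15,\dots$. Each occurs for a resistor ladder trained on two samples, and the time needed to reach a fixed accuracy can be doubly exponential in the length of the ladder. The power laws carry over to stochastic Contrastive Learning, and they give the optimal data-independent rate for realisable data.

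**Index Terms.** Energy-based learning; Convergence rates; Resistive networks; Error bounds

## I. Introduction

Energy-based learning algorithms train a physical system by comparing its free response with a response that is constrained by the training data. Examples are Contrastive Learning [1], Equilibrium Propagation [2] and Coupled Learning [3]. In a resistive network, each branch can make this comparison from its own voltage, so the network can be trained without a processor [4]. Every iteration then costs a round of measurements, and every increase in conductance uses up part of the range of a device. It is therefore important to know how fast the error decays and how fast the conductances grow.

Huijzer, Chaffey, Besselink and van Waarde [5] showed that the contrastive cost of a linear network of input and output nodes is convex, with a Lipschitz gradient. They deduced convergence for realisable data, and examined the rate in simulations. Van Waarde, Scellier and Nguyen [6] extended the convergence theory to monotone nonlinear resistors whose parameters lie in a compact set. McGinnis, Li and Mori [7] proved that Equilibrium Propagation and Coupled Learning converge exponentially near a solution satisfying a rank condition. These results do not say what a learning curve looks like when it is not exponential, or how slow learning can be.

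This paper settles both points for the networks of [5]. The main result, Theorem 5, shows that the learning curve is determined by one integer, which we call the *depth* of the data. The theorem gives matching upper and lower bounds on the output error, the cost and the conductances, and it does not require realisability. Theorem 9 gives the same power laws for the stochastic algorithm. Slow learning occurs in simple tasks: a crossbar array that learns a stochastic matrix with a zero entry has depth one, and a ladder with $m$ outputs that learns a running average has depth $m$. Both targets lie on the boundary of the realisable set, and Theorem 13 shows that they dictate the worst case inside it. With one sample, the optimal data-independent rate is $t^{-1/3}$. With two samples and $N_O$ outputs, it drops to $t^{-1/(2^{N_O+1}-1)}$.

The analysis combines ideas from duality, rigidity theory and the theory of error bounds. Contrastive Learning is an instance of Uzawa's dual ascent [8], and the associated primal problem concerns a pinned framework of cables, or *spider web* [9]. Standard rates for dual ascent assume that Lagrange multipliers exist, see for example [10], and this fails when the depth is positive. The depth is a variant of the singularity degree of facial reduction [11], [12], a procedure that Connelly and Gortler [13] applied to frameworks. The error bound in Lemma 3 is essentially that of Wang and Pang [14]. Repeated squaring among large variables goes back to an example of Khachiyan, which Pataki and Touzov [15] related to the singularity degree. Comparing gradient descent with a receding reference point is familiar from logistic regression [16]. The new step is Lemma 8, in which Kirchhoff's current law turns the resulting upper bounds into exact orders of magnitude.

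Section II recalls the model and the algorithm, and Section III defines the depth. The main result is proved in Section IV and extended to random samples in Section V. Section VI treats crossbar arrays and ladders, and Section VII gives the worst-case rates.

### A. Notation

For row vectors $y,z\in\mathbb R^n$, we let $\langle y,z\rangle=\frac1n\sum_\ell y_\ell z_\ell$ and $|y|=\langle y,y\rangle^{1/2}$. For a matrix $u$ with rows $u_i\in\mathbb R^n$, we let $\|u\|^2=\sum_i|u_i|^2$. Vectors indexed by branches carry the Euclidean norm, and $\mathbf 1$ is the all-ones vector.

We write $a\lesssim b$ if $a\le Cb$ for a positive constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants may depend on the network, the data and the parameters of the algorithm, but not on time.

## II. Problem formulation

### A. Resistive networks

We use the model of [5]. A connected graph has $B$ branches, $N_I\ge1$ input nodes and $N_O\ge1$ output nodes. Its incidence matrix is split accordingly into $D_I$ and $D_O$. The training data consist of $n$ samples, stored as the columns of the input potentials $\mathbf p_I\in\mathbb R^{N_I\times n}$ and of the desired output potentials $x^D\in\mathcal X:=\mathbb R^{N_O\times n}$.

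For $x,u\in\mathcal X$, let $v_k(x)$ be the $k$-th row of $D_I^\top\mathbf p_I+D_O^\top x$, and let $\delta_ku$ be the $k$-th row of $D_O^\top u$. Thus $v_k(x)$ lists the $n$ voltages across branch $k$, and $v_k(x+u)=v_k(x)+\delta_ku$. We have $|\delta_ku|\le2\|u\|$, and connectedness gives $\sum_k|\delta_ku|^2\asymp\|u\|^2$.

The conductances lie in $\mathcal C_\epsilon=[\epsilon,\infty)^B$, where $\epsilon>0$. The free output $x(g)$ is the unique minimiser of the power $\sum_kg_k|v_k(x)|^2$. It is characterised by Kirchhoff's current law,
$$\sum_kg_k\langle v_k(x(g)),\delta_kw\rangle=0\quad\text{for all }w\in\mathcal X.\tag{1}$$
The data are called *realisable* if $x^D=x(g^D)$ for some $g^D\in\mathcal C_\epsilon$.

### B. Problem statement

Define $c:\mathcal X\to\mathbb R^B$ by
$$c_k(x):=|v_k(x)|^2-|v_k(x^D)|^2.\tag{2}$$
The contrastive cost, averaged over the samples, is
$$Q(g):=-g^\top c(x(g))=\max_{x\in\mathcal X}\,\bigl(-g^\top c(x)\bigr),\tag{3}$$
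and $\nabla Q(g)=-c(x(g))$ by [5, Lemma 1]. Contrastive Learning is the iteration
$$g^{t+1}=P_{\mathcal C_\epsilon}\bigl(g^t+\gamma_t\,c(x(g^t))\bigr),\qquad g^0\in\mathcal C_\epsilon,\tag{4}$$
where $P_{\mathcal C_\epsilon}$ is the Euclidean projection.

We need the following facts from [5, Lemmas 5–7] and their proofs. In each sample, the free outputs are convex combinations of the inputs. The vector $v$ of free voltages has Jacobian $-W\operatorname{diag}(v)$ with respect to $g$, and the cost of the sample has Hessian $2\operatorname{diag}(v)W\operatorname{diag}(v)$, where $0\preceq W\preceq I/\epsilon$ on $\mathcal C_\epsilon$.

Let $\Delta>0$ bound the difference between any two input potentials in the same sample. It follows that all free voltages are bounded by $\Delta$, that $Q$ is convex, and that $x(\cdot)$, $Q$ and $\nabla Q$ are Lipschitz continuous on $\mathcal C_\epsilon$. We let $K>0$ be any Lipschitz constant of $\nabla Q$. The choice $K=2\Delta^2/\epsilon$ is always valid.

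Except in Section V, we assume that
$$0<\gamma_t\le\bar\gamma<2/K\qquad\text{and}\qquad\tau_t:=\sum_{i<t}\gamma_i\to\infty.$$
For a constant step size, $\tau_t=\gamma t$.

**Objective 1.** *For an arbitrary network and arbitrary data, determine the rate at which $x(g^t)$ converges and the rate at which $g^t$ grows.*

## III. The depth of the training data

### A. Rephrasing Contrastive Learning as dual ascent

Regard the $n$ potentials of a node as a position in $\mathbb R^n$. Pin the input nodes, and replace branch $k$ by a cable of length $|v_k(x^D)|$. The positions that the cables allow are those with $c(x)\le0$. By (3), the iteration (4) is dual ascent, with multipliers $g-\epsilon\mathbf 1$, for the following problem.

**Problem 1.** *Minimise $f(x):=\epsilon\mathbf 1^\top c(x)$ over $x\in\mathcal X$, subject to $c(x)\le0$.*

The point $x^D$ is feasible and $f$ is strongly convex. Hence there is a unique solution $x^*$, and $f(x^*)\le0$. We introduce the set of taut cables and the linear functionals
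$$A:=\{k\mid c_k(x^*)=0\},\qquad a_k(u):=2\langle v_k(x^*),\delta_ku\rangle,\qquad b:=\epsilon\sum_{k=1}^Ba_k,$$
so that
$$c_k(x^*+u)=c_k(x^*)+a_k(u)+|\delta_ku|^2.\tag{5}$$
The functional $b$ is the derivative of $f$ at $x^*$. The duality gap $\Phi(g):=Q(g)+f(x^*)$ has the following form, which shows that it is nonnegative.

**Lemma 1.** *Let $g\in\mathcal C_\epsilon$, $\lambda=g-\epsilon\mathbf 1$ and $u=x(g)-x^*$. Then*
$$\Phi(g)=\sum_kg_k|\delta_ku|^2+\sum_{k\notin A}\lambda_k|c_k(x^*)|,\tag{6}$$
*and, for all $w\in\mathcal X$,*
$$b(w)+\sum_k\lambda_ka_k(w)=-2\sum_kg_k\langle\delta_ku,\delta_kw\rangle.\tag{7}$$

*Proof:* Substituting $v_k(x(g))=v_k(x^*)+\delta_ku$ in (1) gives (7). By (5), and (7) with $w=u$,
$$-Q(g)=g^\top c(x^*)-\sum_kg_k|\delta_ku|^2.$$
Since $g^\top c(x^*)=f(x^*)-\sum_{k\notin A}\lambda_k|c_k(x^*)|$, this is (6). ∎

### B. Definition of the depth

Suppose that no admissible displacement shortens a given taut cable to first order. The quadratic term in (5) then forces its two ends to move together. This restricts the displacements, which may put further cables in the same situation. To record this process, set $S_0:=\emptyset$ and define recursively
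$$\begin{aligned}
U_j&:=\{u\in\mathcal X\mid\delta_ku=0\text{ for all }k\in S_j\},\\
F_j&:=\{u\in U_j\mid a_k(u)\le0\text{ for all }k\in A\},\\
S_{j+1}&:=\{k\in A\mid a_k(u)=0\text{ for all }u\in F_j\}.
\end{aligned}\tag{8}$$
The sets $S_j$ increase and the polyhedral cones $F_j$ decrease. Given $x^*$, they can be computed by linear programming.

**Definition 1.** *The depth $d$ is the least $j\ge0$ such that $b(u)\ge0$ for all $u\in F_j$.*

For each $k\in A\setminus S_{j+1}$, some element of $F_j$ makes $a_k$ negative. Adding these elements and rescaling, we obtain $w_j\in F_j$ with
$$a_k(w_j)\le-1\quad\text{for all }k\in A\setminus S_{j+1}.\tag{9}$$

**Lemma 2.** *The depth is well defined and $d\le N_O$. If $n=1$, then $d\le1$.*

*Proof:* See Appendix A. ∎

We will use Hoffman's theorem [17]: if a finite system of linear equations and inequalities is solvable, then the distance from any point to its solution set is at most a constant times the largest violation at that point. Let $\sigma(x):=\max\{0,c_1(x),\dots,c_B(x)\}$. The next lemma adapts the error bound of [14] to the cones $F_j$.

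**Lemma 3.** *For all $x$ with $\sigma(x)\le1$,*
$$\operatorname{dist}(x-x^*,F_d)\lesssim\sigma(x)^{2^{-d}}.\tag{10}$$
*Moreover, for all $x\in\mathcal X$,*
$$f(x^*)-f(x)\lesssim\sigma(x)^{2^{-d}}.\tag{11}$$

*Proof:* Let $u=x-x^*$ and $\sigma=\sigma(x)\le1$. By (5), $a_k(u)\le\sigma$ for $k\in A$, so Hoffman's theorem gives $\operatorname{dist}(u,F_0)\lesssim\sigma$.

Suppose that $z\in F_j$ satisfies $\|u-z\|\lesssim\sigma^{2^{-j}}$. For $k\in S_{j+1}$ we have $a_k(z)=0$, and hence
$$|\delta_ku|^2=c_k(x)-a_k(u-z)\lesssim\sigma^{2^{-j}}.$$
Hoffman's theorem now gives $\operatorname{dist}(u,F_{j+1})\lesssim\sigma^{2^{-j-1}}$, and (10) follows by induction.

If $z\in F_d$ is closest to $u$, then $f(x^*)-f(x)\le-b(u)\le-b(u-z)$. This proves (11) for $\sigma\le1$. For $\sigma>1$, it holds because $f$ is bounded below. ∎

## IV. Convergence rate of Contrastive Learning

### A. Preliminaries on projected gradient descent

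Let $\mathcal N(g)$ be the normal cone of $\mathcal C_\epsilon$ at $g$. It consists of the vectors $\nu\le0$ with $\nu_k=0$ whenever $g_k>\epsilon$. We measure stationarity by the residual $r(g):=\min_{\nu\in\mathcal N(g)}\|\nabla Q(g)+\nu\|$. From $\nabla Q(g)=-c(x(g))$, we obtain
$$\sigma(x(g))\le r(g),\qquad\text{and}\qquad|c_k(x(g))|\le r(g)\ \text{ if }g_k>\epsilon.\tag{12}$$
The following estimates are standard. They do not require $Q$ to have a minimiser.

**Lemma 4.** *Let $\kappa=2/(2-\bar\gamma K)$. Along (4), the sequence $\Phi(g^t)$ is nonincreasing. For all $h\in\mathcal C_\epsilon$ and $0\le i\le t$,*
$$2\tau_t\Phi(g^t)+\|g^t-h\|^2\le\|g^0-h\|^2+2\tau_t\Phi(h)+\kappa\bar\gamma\,\Phi(g^0),\tag{13}$$
$$(\tau_t-\tau_i)\,r(g^t)^2\le\kappa\,\Phi(g^i).\tag{14}$$

*Proof:* See Appendix B. ∎

### B. The main result

For $j=0,\dots,d$, let $H_j(g):=\sum_{k\notin S_j}g_k$. In particular, $H_0$ is the total conductance.

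**Theorem 5.** *For any network, any data and any $g^0\in\mathcal C_\epsilon$, we have $x(g^t)\to x^*$ and $Q(g^t)\to\inf_{\mathcal C_\epsilon}Q=-f(x^*)$. The rate is determined by the depth.*

*a) If $d=0$, there are $\rho>0$ and a minimiser $g^*$ of $Q$ on $\mathcal C_\epsilon$ such that*
$$\|g^t-g^*\|+\|x(g^t)-x^*\|\lesssim e^{-\rho\tau_t}.$$

*b) If $d\ge1$, then, for all sufficiently large $t$,*
$$\|x(g^t)-x^*\|\asymp Q(g^t)-\inf_{\mathcal C_\epsilon}Q\asymp\tau_t^{-1/(2^{d+1}-1)}\tag{15}$$
*and*
$$H_j(g^t)\asymp\tau_t^{(2^{d-j}-1)/(2^{d+1}-1)},\qquad j=0,\dots,d.\tag{16}$$

For example, at depth two and with a constant step size, the error decays as $t^{-1/7}$. The branches then fall into three groups, with total conductances of order $t^{3/7}$, $t^{1/7}$ and $1$.

The proof has two parts. Lemma 6 uses the dynamics to bound the gap, the conductances and the residual from above. Lemma 8 then shows that any circuit obeying these three bounds has the orders of magnitude in (15) and (16). We state the first lemma with explicit control of the constants, as Sections V and VII require this.

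**Lemma 6.** *Let $q\ge1$ be an integer and let $L,M>0$. Suppose that*
$$f(x^*)-f(x)\le L\,\sigma(x)^{2^{-q}}\quad\text{for all }x\in\mathcal X.\tag{17}$$
*Let $\tau_t\ge\max\{1,4\bar\gamma\}$, put $s=\tau_t^{-1/(2^{q+1}-1)}$, and suppose that $\|g^0\|\le Ms^{1-2^q}$. Then $g=g^t$ satisfies*
$$\Phi(g)\le Cs,\qquad\|g\|\le Cs^{1-2^q},\qquad r(g)\le Cs^{2^q},\tag{18}$$
*where $C$ depends only on $L,M,B,\epsilon,K,\bar\gamma$ and an upper bound for $\max_k|v_k(x^D)|$.*

*Proof:* All constants in this proof depend only on the listed quantities. Put $R=s^{1-2^q}$, so that $R\ge1$ and $R^2=\tau_ts$. By (3),
$$\Phi(\epsilon\mathbf 1+\lambda)=\max_x\bigl[f(x^*)-f(x)-\lambda^\top c(x)\bigr].$$
We minimise over the compact convex set $\{\lambda\ge0\mid\mathbf 1^\top\lambda\le LR\}$. The bracket is continuous, affine in $\lambda$ and concave in $x$, so the minimax theorem [18] allows us to exchange the two operations. The minimum is therefore
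$$\sup_x\bigl[f(x^*)-f(x)-LR\,\sigma(x)\bigr]\le L\sup_{\sigma\ge0}\bigl(\sigma^{2^{-q}}-R\sigma\bigr)\le Ls.$$
The last step holds because $\sigma^{2^{-q}}\le R\sigma$ for $\sigma\ge s^{2^q}$. Hence there is $h\in\mathcal C_\epsilon$ with $\Phi(h)\le Ls$ and $\|h\|\lesssim R$.

We also have $\Phi(g^0)\le Q(g^0)\le\sum_kg^0_k|v_k(x^D)|^2\lesssim R$. Thus (13) yields
$$2\tau_i\Phi(g^i)+\|g^i-h\|^2\lesssim R^2=\tau_ts\quad\text{for all }i\le t.$$
Taking $i=t$ gives the first two bounds in (18). Since $\bar\gamma\le\tau_t/4$, there is also an $i$ with $\tau_t/2\le\tau_i\le3\tau_t/4$. For this index $\Phi(g^i)\lesssim s$, and (14) gives $r(g^t)^2\lesssim s/\tau_t=s^{2^{q+1}}$. ∎

Problem 1 need not have Lagrange multipliers, but it does once the displacements are restricted to $U_d$. Let $A':=A\setminus S_d$ and
$$\Lambda:=\Bigl\{\mu\in\mathbb R^B\Bigm|\mu\ge0,\ \mu_k=0\text{ for }k\notin A',\ b+\sum_k\mu_ka_k=0\text{ on }U_d\Bigr\}.$$

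**Lemma 7.** *The set $\Lambda$ is nonempty. Let $g,\lambda,u$ be as in Lemma 1, with $\lambda_k=0$ for all $k\notin A$. Then some $\mu\in\Lambda$ satisfies $|\lambda_k-\mu_k|\lesssim H_d(g)\|u\|$ for all $k\in A'$, with a constant independent of $g$.*

*Proof:* For $k\in S_d$, both $\delta_k$ and $a_k$ vanish on $U_d$. Hence $F_d$ is the subset of $U_d$ on which $a_k\le0$ for all $k\in A'$. As $b\ge0$ on $F_d$, Farkas' lemma shows that $\Lambda\ne\emptyset$. For $w\in U_d$, (7) becomes
$$b(w)+\sum_{k\in A'}\lambda_ka_k(w)=-2\sum_{k\notin S_d}g_k\langle\delta_ku,\delta_kw\rangle.\tag{19}$$
The right-hand side has modulus at most $8H_d(g)\|u\|\|w\|$. Let $w$ run through a basis of $U_d$, and apply Hoffman's theorem to $(\lambda_k)_{k\in A'}$. ∎

We now come to the central step.

**Lemma 8.** *Let $d\ge1$ and $C>0$. There is $s_0>0$ with the following property. If $0<s\le s_0$ and $g\in\mathcal C_\epsilon$ satisfies (18) with $q=d$, then*
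$$\|x(g)-x^*\|\asymp\Phi(g)\asymp s,\qquad H_j(g)\asymp s^{1-2^{d-j}}\quad(j=0,\dots,d),$$
*with constants independent of $g$ and $s$.*

*Proof:* Let $\lambda$ and $u$ be as in Lemma 1, and omit the argument $g$. By (6), $\|u\|^2\lesssim s$. For $k\notin A$ and small $s$, the number $|c_k(x(g))|$ is therefore bounded away from zero, whereas $r$ is small. By (12), $\lambda_k=0$ for all $k\notin A$.

*Step 1: a relation between consecutive levels.* Define $J_j:=\sum_{k\notin S_j}g_k|\delta_ku|$. The Cauchy–Schwarz inequality and (6) give $J_j^2\le H_j\Phi$. For $w\in F_j$, equation (7) gives
$$-b(w)+\sum_{k\in A}\lambda_k|a_k(w)|\le4\|w\|J_j.\tag{20}$$
By the minimality of $d$, there is a fixed $w\in F_{d-1}$ with $b(w)<0$. Inserting it in (20), we obtain
$$1\lesssim J_{d-1}\le J_{d-2}\le\dots\le J_0.\tag{21}$$
In particular, $\Phi>0$. Moreover, some branch has $a_k(w)\ne0$. This branch is not in $S_d$, so $H_d\ge\epsilon$.

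Next, insert $w_j$ in (20). By (9) and (21), for $j<d$,
$$H_{j+1}\le\epsilon B+\sum_{k\in A\setminus S_{j+1}}\lambda_k\lesssim1+J_j\lesssim J_j\le\sqrt{H_j\Phi}.$$
In other words, $(H_{j+1}/\Phi)^2\lesssim H_j/\Phi$.

*Step 2: the gap and the conductances.* Iterating the last inequality from both ends, and using $H_d\ge\epsilon$, we find
$$\Phi^{1-2^{d-j}}\lesssim H_j\lesssim\Phi^{1-2^{-j}}H_0^{2^{-j}},\qquad j=0,\dots,d.\tag{22}$$
For $j=0$, this and (18) give $\Phi^{1-2^d}\lesssim H_0\lesssim s^{1-2^d}$. Hence $\Phi\gtrsim s$, and so $\Phi\asymp s$. Substitution in (22) gives $H_j\asymp s^{1-2^{d-j}}$.

In particular, $H_{d-1}\asymp1/s$ and $H_d\asymp1$. By (21), $1\lesssim J_{d-1}\le2H_{d-1}\|u\|$, and therefore $\|u\|\gtrsim s$.

*Step 3: the upper bound on the error.* It remains to improve $\|u\|\lesssim\sqrt s$ to $\|u\|\lesssim s$. We adapt the usual stability argument for programs with nonunique multipliers, see [19].

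By (10), (12) and (18), there is $z\in F_d\subseteq U_d$ with $\|u-z\|\lesssim s$. By Lemma 7, there is $\mu\in\Lambda$ with $|\lambda_k-\mu_k|\lesssim\|u\|$ on $A'$. Since $H_d\asymp1$, both $\lambda_k$ and $\mu_k$ are bounded on $A'$. Setting $w=z$ in (19) and using the definition of $\Lambda$, we obtain
$$2\sum_{k\notin S_d}g_k\langle\delta_ku,\delta_kz\rangle=\sum_{k\in A'}(\mu_k-\lambda_k)\,a_k(z).\tag{23}$$
As $\delta_kz=0$ for $k\in S_d$, the left-hand side is at least
$$2\epsilon\sum_k|\delta_kz|^2-8H_d\|u-z\|\|z\|.$$
On the right-hand side, (5) gives
$$a_k(z)=c_k(x(g))-|\delta_ku|^2-a_k(u-z).$$
By (12), we have $(\mu_k-\lambda_k)c_k(x(g))\le(\mu_k+\lambda_k)r\lesssim s^2$. The other two terms contribute at most a constant times $\|u\|(\|u\|^2+s)$. Thus (23) implies
$$\|z\|^2\lesssim s\|z\|+s^2+s\|u\|+\|u\|^3.$$
Since $\|u-z\|\lesssim s$, it follows that $\|u\|^2\lesssim s^2+s\|u\|+\|u\|^3$. For small $s_0$, the cubic term can be absorbed into the left-hand side, and we conclude that $\|u\|\lesssim s$. ∎

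*Proof of Theorem 5:* Let $d\ge1$. By (11), Lemma 6 applies with $q=d$ for all large $t$. Lemma 8 then shows that $\Phi(g^t)\to0$, so that $\Phi=Q-\inf Q$, and it gives (15) and (16).

Now let $d=0$, so that $U_d=\mathcal X$ and $A'=A$. For $\mu\in\Lambda$, the conductances $h=\epsilon\mathbf 1+\mu$ satisfy $\sum_kh_ka_k=0$. Hence $x(h)=x^*$ by (1), and $\Phi(h)=0$ by (6). It follows from (13) and (14) that $g^t$ is bounded, $\Phi(g^t)\to0$ and $r(g^t)\to0$.

As at the start of the proof of Lemma 8, we then have $g^t_k=\epsilon$ for all $k\notin A$ and all large $t$. For such $t$, Lemma 7 and (6) provide $h\in\epsilon\mathbf 1+\Lambda$ with $\|g^t-h\|^2\lesssim\Phi(g^t)$. Applying (13) to the iteration restarted at $g^t$ gives
$$2(\tau_{t'}-\tau_t)\Phi(g^{t'})+\|g^{t'}-h\|^2\le C\,\Phi(g^t)\quad\text{for all }t'\ge t,$$
with $C$ independent of $t$ and $t'$. Thus $\Phi$ is at least halved whenever $\tau$ increases by $C$, and so it decays exponentially in $\tau_t$. The same inequality gives $\|g^{t'}-g^t\|\lesssim\Phi(g^t)^{1/2}$. Hence $g^t$ converges exponentially to some $g^*$ with $\Phi(g^*)=0$. The bound on the outputs follows from (6). ∎

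**Remark 1.** The data are realisable if and only if $x^*=x^D$ and $d=0$. Sufficiency follows from part a). Conversely, let $x^D=x(g^D)$. For $g=g^D$, the maximum in (3) equals zero and is attained only at $x^D$. Hence $x^D$ is the only feasible point of Problem 1, and $\Phi(g^D)=0$. By (13), the iterates are bounded, which excludes part b).

## V. Stochastic Contrastive Learning

The stochastic algorithm of [5, Algorithm 2] draws one sample independently and uniformly at each step. In (4), it replaces $c_k(x(g^t))$ by the difference of the squared free and clamped voltages in that sample. Under a slightly stronger condition on the step sizes than in [5], the noise does not change the power laws.

**Theorem 9.** *Let $d\ge1$. Suppose that $\gamma_t>0$, $\tau_t\to\infty$ and $\sum_t\gamma_t^2\tau_t^{2/3}<\infty$. Then, almost surely, the stochastic iterates satisfy (15) and (16) for all sufficiently large $t$, with constants that may depend on the sample path.*

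*Proof:* We compare the stochastic iterates with deterministic ones. A stochastic step has the form
$$g^{t+1}=P_{\mathcal C_\epsilon}\bigl(g^t-\gamma_t\nabla Q(g^t)+\gamma_t\xi_t\bigr),$$
where $\xi_t$ has conditional mean zero. As all voltages are bounded, $\|\xi_t\|^2\le V$ for a constant $V$.

Choose $i_0$ such that $\gamma_t\le1/K$ for $t\ge i_0$. For $t\ge i\ge i_0$, let $\bar g^{i,t}$ be the result of running (4) from time $i$ to time $t$, starting at $g^i$. Both the projection and the map $I-\gamma_t\nabla Q$ are nonexpansive, see Appendix B. Consequently,
$$\|g^t-\bar g^{i,t}\|^2+V\sum_{l\ge t}\gamma_l^2,\qquad t\ge i,$$
is a nonnegative supermartingale. Writing $E_i:=\sup_{t\ge i}\|g^t-\bar g^{i,t}\|$, the maximal inequality gives, for $\eta>0$,
$$\mathbb P(E_i>\eta)\le V\eta^{-2}\sum_{l\ge i}\gamma_l^2.\tag{24}$$
Put $s_t=\tau_t^{-1/(2^{d+1}-1)}$. By (24), $E_{i_0}$ is almost surely finite. Applying Lemma 6 to $\bar g^{i_0,t}$, we conclude that $\|g^t\|\lesssim s_t^{1-2^d}$ for large $t$, almost surely.

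Let $t_\nu$ be the first time at which $\tau_t\ge2^\nu$. Exchanging the order of summation gives
$$\sum_{\nu\ge0}2^{2\nu/3}\sum_{l\ge t_\nu}\gamma_l^2\lesssim\sum_l\gamma_l^2\tau_l^{2/3}<\infty.$$
By (24) and the Borel–Cantelli lemma, $E_{t_\nu}=o(2^{-\nu/3})$ almost surely.

Given a large $t$, choose $\nu$ with $2^{\nu+1}\le\tau_t<2^{\nu+2}$. Then $\tau_t-\tau_{t_\nu}\asymp\tau_t$ and $\|g^{t_\nu}\|\lesssim s_t^{1-2^d}$. Lemmas 6 and 8 therefore show that $\bar g^{t_\nu,t}$ satisfies (15) and (16), with constants independent of $t$. Finally,
$$\|g^t-\bar g^{t_\nu,t}\|=o(\tau_t^{-1/3})=o(s_t).$$
Since $x(\cdot)$, $Q$ and $H_j$ are Lipschitz continuous, the estimates pass to $g^t$. ∎

The theorem covers $\gamma_t=\gamma(1+t)^{-a}$ for $5/8<a\le1$. For the schedule $\gamma_t=10/(1+t)$ used in [5], data of depth $d\ge1$ give an error of exact order $(\log t)^{-1/(2^{d+1}-1)}$.

## VI. Examples

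### A. Crossbar arrays

In a crossbar array, each output node is joined to each input node, and there are no other branches. Its free output is $x(g)=T(g)\mathbf p_I$, where $T(g)$ is the matrix of conductances with each row normalised to sum to one. As $g$ varies, $T(g)$ ranges over all row-stochastic matrices with positive entries.

**Proposition 10.** *In a crossbar array, let $x^D=T\mathbf p_I$ for a row-stochastic matrix $T$. Then $x^*=x^D$, and $d=1$ unless the data are realisable. If $\mathbf p_I$ has full row rank, then $d=1$ if and only if $T$ has a zero entry.*

*Proof:* Label each branch by its output node $i$ and its input node $j$. Since $x_i^D$ is the mean of the rows of $\mathbf p_I$ with weights $T_{ij}$, we have
$$\sum_jT_{ij}c_{ij}(x)=|x_i-x_i^D|^2.$$
Hence $x^D$ is the only feasible point of Problem 1, and $A$ contains all branches.

Differentiating at $x^D$ gives $\sum_jT_{ij}a_{ij}=0$. Every branch with $T_{ij}>0$ therefore belongs to $S_1$. Each output node has such a branch, so $U_1=\{0\}$ and $d\le1$. The remaining claims follow from Remark 1. ∎

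With full-rank inputs and a constant step size, a single zero in the target matrix thus changes the decay of the error from exponential to $t^{-1/3}$.

### B. Ladder networks

A ladder consists of a path $0,1,\dots,m+1$, together with a rung $\{j,j'\}$ for each $j=1,\dots,m$. The nodes $1,\dots,m$ are outputs, and all other nodes are inputs. Let $y_i\in\mathbb R^n$ be the row of imposed or desired potentials at node $i$. We train the ladder to compute the running average
$$y_j=\tfrac12(y_{j-1}+y_{j'}),\qquad j=1,\dots,m.\tag{25}$$
Put $\omega_j:=y_j-y_{j-1}$ for $j=1,\dots,m+1$. The inputs correspond to $(y_0,\omega_1,\dots,\omega_{m+1})$ by a linear bijection. If $n\ge2$, the hypothesis of the next result therefore holds for almost all inputs.

**Proposition 11.** *Suppose that $\omega_j$ and $\omega_{j+1}$ are linearly independent for $j=1,\dots,m$. Then $x^*=x^D$ and $d=m$.*

*Proof:* Let $x$ be feasible, and suppose that node $j-1$ is at $y_{j-1}$. Then $x_j$ is within distance $|\omega_j|$ of both $y_{j-1}$ and $y_{j'}$. These two points are $2|\omega_j|$ apart, so $x_j=y_j$. By induction, $x^*=x^D$, and $A$ contains all branches.

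For $u\in\mathcal X$, put $\xi_j=\langle\omega_j,u_j\rangle$ and $\eta_j=\langle\omega_{j+1},u_j\rangle$ for $j=1,\dots,m$. By linear independence, these $2m$ numbers can be prescribed freely. Set $\eta_0=\xi_{m+1}=0$. Then $a_k(u)$ equals $2(\xi_j-\eta_{j-1})$ on the branch $\{j-1,j\}$, and $-2\xi_j$ on the rung $\{j,j'\}$. Thus $F_0$ is given by
$$0\le\xi_j\le\eta_{j-1},\qquad j=1,\dots,m+1.$$

We claim that, for $i\le m$, the set $S_i$ consists of the first $i$ path branches and the first $i$ rungs. This holds for $i=0$. If it holds for some $i<m$, then $U_i=\{u\mid u_1=\dots=u_i=0\}$. On $F_i$ we then have $\eta_i=0$, and hence $\xi_{i+1}=0$. The next path branch and the next rung therefore belong to $S_{i+1}$.

Now choose $u\in U_i$ with $\xi_{i+1}=0$, with $\xi_j=1$ for $i+1<j\le m$, and with $\eta_j=2$ for $i<j\le m$. This $u$ lies in $F_i$, and $a_k(u)<0$ on all the remaining branches, which include $\{m,m+1\}$. This proves the claim and shows that $b(u)<0$. Hence $d\ge m$, and Lemma 2 gives $d=m$. ∎

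Every exponent allowed by Theorem 5 therefore occurs.

### C. Network size and training time

The slow decay in a ladder is visible at a fixed accuracy. Take $n=2$ and $y_0=0$, and let $\omega_1,\omega_2,\dots$ cycle through
$$(1,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1).$$
Consecutive vectors are orthonormal for $\langle\cdot,\cdot\rangle$. All inputs lie in $[-2,2]\times[-1,3]$, so we may take $\Delta=4$. We call $g$ *accurate* if $|x_j(g)-y_j|\le1/20$ for $j=1,\dots,m$.

**Proposition 12.** *Let $m\ge3$ and $\nu=\lceil\log_4(10m+5)\rceil$.*

*a) There is an accurate $g$ with all conductances in $[\epsilon,20^m\epsilon]$.*

*b) Run (4) from $g^0=\epsilon\mathbf 1$ with a constant step size $\gamma<\epsilon/16$. If $g^t$ is accurate, then both $t$ and $\max_kg^t_k/\epsilon$ are at least $2^{2^{m-\nu}}$.*

*Proof:* Let $\alpha_j$ and $\beta_j$ be the conductances of $\{j-1,j\}$ and $\{j,j'\}$. Put $u=x(g)-x^D$ and $u_0=u_{m+1}=0$. The current law at node $j$ reads
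$$I_j:=\alpha_j(u_j-u_{j-1})+\beta_ju_j+\alpha_{j+1}(u_j-u_{j+1})=(\beta_j-\alpha_j)\omega_j+\alpha_{j+1}\omega_{j+1}.\tag{26}$$

For a), take $\alpha_j=20^{m+1-j}\epsilon$ and $\beta_j=\alpha_j$. Then $41u_j=20u_{j-1}+u_{j+1}+\omega_{j+1}$. At an index maximising $|u_j|$, this gives $20|u_j|\le1$.

For b), let $g=g^t$ be accurate, and put $h_j=\alpha_j+\beta_j+\alpha_{j+1}$. By (26) and orthonormality,
$$\max\{|\beta_j-\alpha_j|,\alpha_{j+1}\}\le|I_j|\le h_j/10.$$
It follows that $h_j\le2\alpha_j+h_j/5$. Hence $h_j\le\frac52\alpha_j$ and $\alpha_{j+1}\le\alpha_j/4$.

Moreover, $\Phi(g^t)\le Q(g^0)\le(2m+1)\epsilon$. By the Cauchy–Schwarz inequality and (6),
$$\alpha_{j+1}^2\le|I_j|^2\le h_j\Phi(g^t)\le Z\alpha_j,\qquad Z:=\tfrac52(2m+1)\epsilon.$$
The numbers $z_j=\alpha_j/Z$ thus satisfy $z_j\ge\max\{4z_{j+1},z_{j+1}^2\}$ and $z_{m+1}\ge2/(10m+5)$. Multiplying by four $\nu$ times gives $z_{m+1-\nu}\ge2$. Squaring $m-\nu$ times then gives $z_1\ge2^{2^{m-\nu}}$.

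Finally, one iteration increases $\alpha_1$ by at most $\gamma\Delta^2<\epsilon$. Hence $(1+t)\epsilon\ge\alpha_1=Zz_1\ge2\epsilon z_1$, which proves both bounds. ∎

A ladder with twelve outputs, and thus 25 resistors, needs more than $10^{77}$ iterations in part b). Part a) shows that the second exponential is caused by the learning rule, as the circuit itself needs only a singly exponential range of conductances.

## VII. Worst-case rates for realisable data

For realisable data, convergence is exponential by Remark 1, but the constants depend on the data. We now determine the best guarantee that holds for all realisable data at once. In this section, the step size is a constant $\gamma<\epsilon/\Delta^2$, and
$$q:=1\ \text{ if }n=1,\qquad q:=N_O\ \text{ if }n\ge2.$$

**Theorem 13.** *There is a constant $C$, depending only on the graph, $\epsilon$, $\Delta$, $\gamma$ and $g^0$, such that all realisable data satisfy*
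$$\|x(g^t)-x^D\|\le C\,t^{-1/(2^{q+1}-1)}\quad\text{for all }t\ge1.\tag{27}$$
*For every $N_O$ and $n$, there are a graph and inputs for which the supremum of the left-hand side over all realisable $x^D$ has exactly this order as $t\to\infty$.*

The constants in Lemma 3 depend on the data, so we first replace that lemma by a uniform estimate.

**Lemma 14.** *There is a constant $C$, depending only on the graph and $\Delta$, such that $\|x-x^D\|\le C\sigma(x)^{2^{-q}}$ whenever the data are realisable and $\sigma(x)\le\Delta^2$.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 13:* For realisable data, we have $x^*=x^D$, $f(x^*)=0$ and $|v_k(x^D)|\le\Delta$. By (2) and (5),
$$f(x^*)-f(x)\le\min\{\epsilon B\Delta^2,\ 4\epsilon B\Delta\|x-x^D\|\}.$$
Together with Lemma 14, this gives (17) with $L$ depending only on the graph, $\epsilon$ and $\Delta$.

Suppose that $\gamma t\ge\max\{1,4\gamma\}$. Lemma 6 and (12) give $\sigma(x(g^t))\lesssim s^{2^q}$ uniformly in the data, where $s=(\gamma t)^{-1/(2^{q+1}-1)}$. Since also $\sigma(x(g^t))\le\Delta^2$, Lemma 14 yields (27). For the remaining values of $t$, we use $\|x(g^t)-x^D\|\le\sqrt{N_O}\,\Delta$.

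For the lower bound with $n\ge2$, take the ladder of Proposition 11 with $m=N_O$. For $n=1$, take a crossbar array with two inputs at different potentials, and let every desired output equal the first input. These data are not realisable, so Proposition 10 gives $d=1$. In both cases, $x^*=x^D$ and $d=q$.

By Theorem 5, this $x^D$ is a limit of realisable targets, and its learning curve has order $t^{-1/(2^{q+1}-1)}$. For fixed $t$, the error $\|x(g^t)-x^D\|$ is a continuous function of the target. Its supremum over realisable targets is therefore at least its value at this $x^D$. ∎

## VIII. Conclusions

We have classified the learning curves of Contrastive Learning in linear networks of input and output nodes, for step sizes below $2/K$. The error decays either exponentially or with one of the exponents $1/(2^{d+1}-1)$. In the second case, the conductances separate into $d+1$ scales. The same exponents govern the stochastic algorithm and the worst case over realisable data.

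Two directions seem worth pursuing. With hidden nodes, the cost is no longer convex in general [6], and it is open whether the possible exponents are still restricted in this way. Also, Proposition 12 shows that accurate conductances can be far smaller than those that Contrastive Learning selects. It would be useful to have a local learning rule that finds them.

## Appendix

### A. Proof of Lemma 2

We first show that $F_{j+1}=F_j$ implies $d\le j$. Let $u\in F_j$ and $\eta>0$, and put $z=u+\eta w_j\in F_{j+1}$. Then $\delta_kz=0$ for $k\in S_{j+1}$, and $a_k(z)<0$ for all other $k\in A$. By (5), the point $x^*+\theta z$ is feasible for small $\theta>0$. Optimality of $x^*$ gives $b(z)\ge0$, and letting $\eta\to0$ gives $b(u)\ge0$.

If $F_{j+1}\ne F_j$, then $U_{j+1}\subsetneq U_j$. Each $U_j$ imposes the same linear conditions on all $n$ columns of $u$, so its dimension is a multiple of $n$. As $\dim U_0=nN_O$, there are at most $N_O$ strict inclusions. Hence $F_{j+1}=F_j$ for some $j\le N_O$.

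Finally, let $n=1$ and $k\in S_2$. If $v_k(x^*)=0$, then $a_k=0$, so $k\in S_1$. If $v_k(x^*)\ne0$, then $a_k(u)=0$ is equivalent to $\delta_ku=0$. In both cases $\delta_k$ vanishes on $F_1$. Thus $F_2=F_1$ and $d\le1$. ∎

### B. Proof of Lemma 4

Write $g=g^t$, $g^+=g^{t+1}$ and $\gamma=\gamma_t$. By the definition of the projection,
$$\nu^+:=(g-g^+)/\gamma-\nabla Q(g)\in\mathcal N(g^+).$$
Hence $\gamma\nabla Q(g)^\top(g^+-h)\le(g-g^+)^\top(g^+-h)$ for all $h\in\mathcal C_\epsilon$. Convexity of $Q$ and Lipschitz continuity of $\nabla Q$ give
$$Q(g^+)\le Q(h)+\nabla Q(g)^\top(g^+-h)+\tfrac K2\|g^+-g\|^2.$$
Combining the two inequalities, we obtain
$$2\gamma\bigl(\Phi(g^+)-\Phi(h)\bigr)\le\|g-h\|^2-\|g^+-h\|^2+(\gamma K-1)\|g^+-g\|^2.\tag{28}$$
For $h=g$, this gives $\|g^+-g\|^2/\gamma\le\kappa(\Phi(g)-\Phi(g^+))$. Thus $\Phi(g^t)$ is nonincreasing and, as $\Phi\ge0$,
$$\sum_{l\ge i}\|g^{l+1}-g^l\|^2/\gamma_l\le\kappa\,\Phi(g^i).\tag{29}$$
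Summing (28) over the first $t$ steps, and using $\gamma K-1\le1$, monotonicity and (29), yields (13).

Since $0\preceq\nabla^2Q\preceq KI$ on the convex set $\mathcal C_\epsilon$, the map $I-\gamma\nabla Q$ is nonexpansive there. Therefore
$$\gamma\,r(g^+)\le\gamma\|\nabla Q(g^+)+\nu^+\|=\bigl\|(g-\gamma\nabla Q(g))-(g^+-\gamma\nabla Q(g^+))\bigr\|\le\|g^+-g\|.$$
On the other hand, $g=P_{\mathcal C_\epsilon}(g+\gamma\nu)$ for every $\nu\in\mathcal N(g)$. Since the projection is nonexpansive, $\|g^+-g\|\le\gamma\,r(g)$. It follows that $r(g^t)\le\|g^{l+1}-g^l\|/\gamma_l$ for all $l<t$. Inserting this in (29) gives (14). ∎

### C. Proof of Lemma 14

Let $x^D=x(g^D)$, $u=x-x^D$ and $\sigma=\sigma(x)$. Recall that $x^*=x^D$ and $|v_k(x^D)|\le\Delta$.

*The case $n=1$.* From every output node there is a path to an input node along which the desired potential does not increase. Indeed, suppose that the set of nodes reachable by such paths contains no input, and consider a node of least potential in this set. None of its neighbours is lower, and its potential is a mean of theirs with positive weights. All its neighbours therefore have the same potential and are reachable. By connectedness, this extends to every node, which is a contradiction.

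We may take the path to have at most $N_O$ branches. On each of them, $|v_k(x)|\le|v_k(x^D)|+\sqrt\sigma$. Summing along the path from node $i$ gives $x_i\le x_i^D+N_O\sqrt\sigma$. A nondecreasing path gives $x_i\ge x_i^D-N_O\sqrt\sigma$ in the same way.

*The case $n\ge2$.* We contract branches in decreasing order of $g^D$. Let $V_0=\mathcal X$. Given $V_i\ne\{0\}$, let $\mathcal E_i$ be the set of branches $k$ for which $\delta_k$ does not vanish identically on $V_i$. This set is nonempty by connectedness. Choose $k_i\in\mathcal E_i$ with the largest value of $g^D_k$, and set
$$V_{i+1}=\{w\in V_i\mid\delta_{k_i}w=0\}.$$
Identify all input nodes, and call the components formed by the branches $k_0,\dots,k_{i-1}$ clusters. Then $V_i$ consists of the displacements that are constant on each cluster and zero on the cluster of the inputs. The branch $k_i$ merges two clusters, so $V_{N_O}=\{0\}$.

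Let $z\in V_i$ be closest to $u$, and put $\eta_i=\|u-z\|$. By (1), $\sum_{k\in\mathcal E_i}g_k^Da_k(z)=0$. Hence, by (5),
$$g_{k_i}^D|\delta_{k_i}u|^2\le\sum_{k\in\mathcal E_i}g_k^D|\delta_ku|^2=\sum_{k\in\mathcal E_i}g_k^D\bigl(c_k(x)-a_k(u-z)\bigr)\le Bg_{k_i}^D(\sigma+4\Delta\eta_i).$$
The factor $g_{k_i}^D$ cancels, so the resulting bound does not involve $g^D$.

At least one of the two clusters joined by $k_i$ contains no input. Translating $z$ on that cluster by $\pm\delta_{k_i}z$ produces an element of $V_{i+1}$. Therefore
$$\eta_{i+1}\le\eta_i+\sqrt{N_O}\,|\delta_{k_i}z|\le\eta_i+\sqrt{N_O}\Bigl(2\eta_i+\sqrt{B(\sigma+4\Delta\eta_i)}\Bigr).$$
Since $\eta_0=0$ and $\sigma\le\Delta^2$, induction gives $\eta_i\le C_i\sigma^{2^{-i}}$, where $C_i$ depends only on $N_O$, $B$ and $\Delta$. As $\eta_{N_O}=\|u\|$, the lemma follows. ∎
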